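# The Mode of QuickSort for Plackett-Luce: As Many Upsets as a Random Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

QuickSort, run on comparisons drawn from the marginals of a Plackett-Luce model, defines a distribution over rankings with those same marginals. It has been stated that the two distributions also share their mode. We ask how many pairs the most probable output of QuickSort actually gets wrong. For log-skills of bounded variance, we prove that every mode is itself asymptotically pairwise stable: within this single ranking, weaker items precede stronger ones at the Plackett-Luce rates. For the skills $v_i=1/(c+i)$, every mode reverses a fraction $1-\log 2+o(1)\approx 30.7\%$ of all pairs. We also determine the probability of the mode on $M$ items up to a factor $e^{o(M)}$, in terms of an information measure of a Gaussian channel. In the example, the mode is more probable than the true ranking by a factor $(\log M)^{M/2}e^{O(M)}$.

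## 1 Introduction

Szörényi, Busa-Fekete, Paul and Hüllermeier [14] elicit the most probable ranking of a Plackett-Luce (PL) model from pairwise comparisons. Their learner samples rankings from a surrogate distribution, obtained by running QuickSort on stochastic comparisons. The surrogate is justified by a theorem of Ailon [1], according to which it has exactly the pairwise marginals of the PL model.

A second link between the two distributions is stated in Section 8 of [14] and attributed there to [1]: their modes coincide. This is plausible. Every comparison favors the stronger item, and so does every pairwise marginal of the output.

We show that the statement is false, and we determine the extent to which it fails. Our question is: *how much of the comparison noise survives in the most probable output?* In the PL model none of it does, because the mode sorts the items by skill. For QuickSort, asymptotically all of it does.

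The intuition is as follows. Splitting a mixed set of items without any upset is exponentially unlikely. On the other hand, items that stay together for many levels of the recursion have identical records of wins and losses, so they tend to have similar skills. Up to exchanges of similar items, there are therefore rather few typical outputs, and each of them beats the sorted order. The main difficulty is to compare them with *all* other outputs. This requires the exact exponential order of the largest probability.

After introducing the setting (Sections 3 and 4), we compute this probability and deduce the structure of the mode (Section 5). We then evaluate the results on the skill vectors used in the experiments of [14] (Section 6). The guarantees for the algorithms in [14] rely on marginals only and are not affected.

## 2 Related Work

The QuickSort distribution and its pairwise stability are due to Ailon [1]. Stability makes QuickSort and PL interchangeable in certain online ranking problems [2]. El Mesaoudi-Paul et al. [5] characterize a QuickSort-based ranking model recursively and fit it to data. Maystre and Grossglauser [10] bound the displacement of a *random* output when the log-skills form a Poisson process. Gui and Shen [7] compute the expected number of inversions to first order in a uniform error probability. These results do not bound the errors of the most probable output. The only earlier statement about it that we know of is the one refuted here.

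The quantity that governs our answer is the Augustin-Csiszár information [4, 11] of order infinity. It is a weighted relative of the Shtarkov sum of universal coding [13], whose connection to Fisher information is due to Rissanen [12]. Our proofs also borrow the method of types [3] and Le Cam's idea of comparing an experiment locally with a Gaussian shift [9]. We need this comparison uniformly over all pivot trees, since a mode may use highly atypical pivots.

## 3 Notation

The items $[M]=\{1,\dots,M\}$ have skills $v_1\ge\dots\ge v_M>0$ and log-skills $\theta_i=\log v_i$. Logarithms are natural unless a base is shown. With $\sigma(t)=1/(1+e^{-t})$, item $i$ wins a comparison against $j$ with probability
$$p_{i,j}=\frac{v_i}{v_i+v_j}=\sigma(\theta_i-\theta_j).$$
We write $i\succ_{\mathbf r}j$ if $i$ precedes $j$ in the ranking $\mathbf r$. The true ranking $\mathbf r^*$ is $1\succ\dots\succ M$, and $\operatorname{inv}(\mathbf r)$ counts the pairs $i<j$ with $j\succ_{\mathbf r}i$.

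Rescaling the skills changes nothing, so we may assume $\sum_i\theta_i=0$. Our only assumption is that, for a fixed constant $K$,
$$\frac1M\sum_{i=1}^M\theta_i^2\le K. \tag{V}$$
All asymptotics refer to $M\to\infty$. Error terms are uniform over rankings and over the skill vectors allowed by the statement in question.

Throughout, $L=\log_2M$, $\tau=L/4$, and
$$\varphi(z)=\sqrt{\tau/2\pi}\;e^{-\tau z^2/2}$$
is the centered Gaussian density of variance $1/\tau$.

## 4 The Ranking Distribution based on QuickSort

QuickSort picks a uniformly random pivot and compares every other item with it, independently. It places the winners to the left of the pivot and the losers to the right, and recurses on both sides. Let $\mathbb P_{QS}$ be the distribution of the output, and let $P^*=\max_{\mathbf r}\mathbb P_{QS}(\mathbf r)$. A *mode* is a ranking that attains $P^*$.

**Theorem 1** (Theorem 4.1 in [1]). *For all $i\ne j$, $\mathbb P_{QS}(i\succ j)=p_{i,j}$.*

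In particular, a random output has $\sum_{i<j}p_{j,i}$ inversions on average.

A single ranking cannot reproduce the marginals pair by pair, but it can do so after averaging over pairs with similar skills. We measure this by the *discrepancy*
$$\operatorname{disc}(\mathbf r)=\sup_g\frac1{M^2}\Big|\sum_{i\ne j}g(\theta_i,\theta_j)\big(\mathbb I\{i\succ_{\mathbf r}j\}-p_{i,j}\big)\Big|,$$
where $g:\mathbb R^2\to[0,1]$ ranges over the functions that are 1-Lipschitz in each argument. Small discrepancy means that upsets occur at the PL rate between any two ranges of skill.

To describe $P^*$, define
$$\Psi=\inf_{w\in(0,\infty)^M}\Big\{\log\int_{\mathbb R}\max_i w_i\varphi(z-\theta_i)\,dz-\frac1M\sum_i\log w_i\Big\}. \tag{1}$$
Since the integral is at least $\max_iw_i$, we have $\Psi\ge0$. This is the Augustin-Csiszár information of order infinity between the log-skill of a random item and its observation under Gaussian noise of variance $1/\tau$. The value $\tau$ is the Fisher information in $\log_2M$ evenly matched comparisons.

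## 5 The Mode Problem and its Analysis

We begin with an upper bound, which needs no assumption on the skills.

**Proposition 2.** *For every skill vector and every ranking $\mathbf r$,*
$$\frac1M\log\big(M!\,\mathbb P_{QS}(\mathbf r)\big)\le\Psi-\frac{\operatorname{disc}(\mathbf r)^2}{32}+o(1).$$

The proof, in Appendices A and B, views each item as a random walk down a fixed tree of pivots. A tree with at most $M+1$ leaves cannot reveal much more about the item than the Gaussian observation does. The top of the tree reveals a negligible share of this information, yet it decides the order of almost all pairs. Distorting the top therefore costs probability that cannot be recovered further down.

**Proposition 3.** *Under (V), $\frac1M\log(M!\,P^*)\ge\Psi-o(1)$.*

Appendix C proves this with a tree that first locates each item roughly and then compares it repeatedly with pivots of about its own skill. The two propositions immediately give the main result.

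**Theorem 4.** *Under (V),*
$$P^*=\frac{e^{M\Psi+o(M)}}{M!},$$
*and every ranking $\mathbf r$ satisfies*
$$\mathbb P_{QS}(\mathbf r)\le P^*\exp\Big(-\frac{M}{32}\operatorname{disc}(\mathbf r)^2+o(M)\Big).$$
*In particular, every mode has discrepancy $o(1)$.*

**Corollary 5.** *Assume (V) and fix $\alpha\in(0,1]$. Let $N_\alpha$ be the number of pairs $i<j$ with $\theta_i-\theta_j<\alpha$. Every mode $\mathbf r$ satisfies*
$$\Big|\operatorname{inv}(\mathbf r)-\sum_{i<j}p_{j,i}\Big|\le N_\alpha+o(M^2).$$

*Proof.* Use $g(t,t')=\min\{\alpha,(t'-t)_+\}$ in the definition of the discrepancy and divide by $\alpha$. The resulting sum agrees with $\sum_{i<j}(\mathbb I\{j\succ_{\mathbf r}i\}-p_{j,i})$ except in $N_\alpha$ terms, each of which changes by at most 1. ∎

### 5.1 The Probability of the True Ranking

The quantity $\Psi$ can grow with $M$. The true ranking does not benefit from this growth, as the next result shows. Its proof is in Appendix D.

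**Proposition 6.** *Under (V), $1\le M!\,\mathbb P_{QS}(\mathbf r^*)\le e^{CM}$, where $C$ depends only on $K$.*

## 6 A Test Case

The synthetic experiments of [14] use the skills $v_i=1/(c+i)$. For this family, all of the above quantities can be evaluated (Appendix E).

**Corollary 7.** *Fix $c\ge0$ and let $v_i=1/(c+i)$.*

1. *Every mode of $\mathbb P_{QS}$ has $(1-\log2+o(1))\binom M2$ inversions.*
2. *For every fixed $\epsilon\in(0,1/2)$, every mode reverses $\Omega(M^2)$ pairs with $p_{i,j}>1/2+\epsilon$.*
3. *We have*
$$P^*=\frac1{M!}\Big((e+o(1))\sqrt{\frac{\log_2M}{8\pi}}\Big)^M,\qquad \frac{P^*}{\mathbb P_{QS}(\mathbf r^*)}=(\log M)^{M/2}e^{O(M)}.$$

An approximately most probable ranking in the sense of [14] may reverse no pair with $p_{i,j}>1/2+\epsilon$. For large $M$, the mode of the surrogate thus fails this requirement at every fixed nontrivial tolerance.

## 7 Conclusion and Future Work

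Passing to the most probable ranking removes all the noise from a PL model. At the level of pairwise statistics, it asymptotically removes none from the QuickSort surrogate. We obtained this by computing the largest output probability to first order in the exponent.

Our results are asymptotic, and the error terms decay slowly. We have not determined the smallest $M$ for which the two modes can differ. It also remains to describe the mode when (V) fails, for example in the Poisson model of [10], where only the upper bound of Proposition 2 applies.

# Supplementary Material

## A Walks on Pivot Trees

A *pivot tree* is a finite ordered tree in which every internal node $u$ has two children and a real label $a_u$. A walk with parameter $t$ starts at the root and moves left at $u$ with probability $\sigma(t-a_u)$, and right otherwise.

Let $Q_t(u)$ be the probability of visiting $u$. On the leaves, $Q_t$ is a distribution, with expectation $\mathbb E_t$. For a leaf $x$, define the following sums over the internal nodes on its path:
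$$S_t(x)=\partial_t\log Q_t(x)=\sum_u\big(\mathbb I\{\text{left at }u\}-\sigma(t-a_u)\big),$$
$$V_t(x)=-\partial_tS_t(x)=\sum_u\sigma'(t-a_u).$$
The first is a martingale sum, and the second is its total conditional variance. Hence $\mathbb E_tS_t^2=\mathbb E_tV_t$. Since $|\sigma''|\le\sigma'$, we also have $V_{t'}\le e^{|t-t'|}V_t$.

**Lemma 8.** *Every pivot tree has the following properties.*

*(a) For independent leaves $X\sim Q_t$ and $X'\sim Q_{t'}$,*
$$\mathbb P(X\text{ is left of }X')=\sigma(t-t')\,\mathbb P(X\ne X').$$

*(b) For an interval $J$ of length $h$ and a function $f\ge0$ on the leaves,*
$$\sum_xf(x)\sup_{t\in J}Q_t(x)\le\Big(1+h\sup_{t\in J}\sqrt{\mathbb E_tV_t}\Big)\sup_{t\in J}\sqrt{\mathbb E_tf^2}.$$

*(c) If there are at most $M+1$ leaves, then $\mathbb E_tV_t\le2\tau$. Moreover, there is $\tau'=(1+o(1))\tau$, depending only on $M$, such that $Q_t(V_t>\tau')=o(1)$ uniformly in $t$ and in the tree.*

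*Proof.* (a) This is the identity behind Theorem 1. If the walks separate at a node with label $a$, the odds that the first one goes left are
$$\frac{\sigma(t-a)\sigma(a-t')}{\sigma(a-t)\sigma(t'-a)}=e^{t-t'}.$$

(b) For any $t_0\in J$, we have $\sup_JQ_t(x)\le Q_{t_0}(x)+\int_JQ_t(x)|S_t(x)|\,dt$. Multiply by $f(x)$, sum over $x$, and apply Cauchy-Schwarz.

(c) The binary entropy satisfies $H(p)\ge(4\log2)p(1-p)$, because
$$\log2-H(p)=\sum_{k\ge1}\frac{(2p-1)^{2k}}{2k(2k-1)}\le(2p-1)^2\log2.$$
Charge a step of probability $p$ the amount $\min\{3,-\log p\}$. The expected charge at a node is still at least $(4\log2)p(1-p)$. Indeed, if the truncation affects a step of probability $p$, that step alone contributes $3p$.

Let $Y$ be the total charge of the walk, $\bar Y$ the sum of the conditional expected charges, and $X$ the final leaf. Then $Y\le-\log Q_t(X)$ and $\bar Y\ge(4\log2)V_t$. The entropy of $X$ is at most $\log(M+1)$, so
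$$(4\log2)\,\mathbb E_tV_t\le\mathbb E_tY\le\log(M+1).$$
This proves the first claim.

Next, $\mathbb E_t(Y-\bar Y)^2\le3\mathbb E_tY\le3\log(M+1)$. Counting leaves shows that $-\log Q_t(X)>\log(M+1)+\lambda$ has probability at most $e^{-\lambda}$. By Chebyshev's inequality,
$$Q_t\big((4\log2)V_t>\log(M+1)+2\lambda\big)\le e^{-\lambda}+3\lambda^{-2}\log(M+1).$$
Take $\lambda=L^{2/3}$. ∎

**Lemma 9.** *Fix $R\ge1$. Uniformly over pivot trees with at most $M+1$ leaves, intervals $J$ of length $h=R/\sqrt\tau$, and finite families of points $t_k\in J$ with weights $w_k>0$,*
$$\sum_x\max_kw_kQ_{t_k}(x)\le(1+o(1))\int\max_kw_k\varphi(z-t_k)\,dz.$$

*Proof.* Normalize $\max_kw_k=1$. The integral then lies between $1$ and $1+R$, so additive and multiplicative errors are interchangeable.

Fix $t_0\in J$, write $S=S_{t_0}$ and $V=V_{t_0}$, and put $\tau''=e^h\tau'=(1+o(1))\tau$. A leaf with $V>\tau''$ has $V_t>\tau'$ for all $t\in J$. By Lemma 8(b,c), such leaves contribute $o(1)$ to the sum. For every other leaf, $h^2V=O(1)$, and Taylor's formula gives
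$$\log\frac{Q_{t_k}(x)}{Q_{t_0}(x)}\le(t_k-t_0)S(x)-\tfrac12(t_k-t_0)^2V(x)+o(1). \tag{2}$$

Run the walk with parameter $t_0$. Stop it at a leaf, or just before a step that would take its accumulated conditional variance above $\tau''$. To its accumulated score, add a conditionally independent centered Gaussian that brings the total conditional variance to exactly $\tau''$. Divide by $\sqrt{\tau''}$ and call the result $\xi$. Set
$$u_k=(t_k-t_0)\sqrt{\tau''},\qquad F(y)=\max_kw_ke^{u_ky-u_k^2/2}.$$
Paths to leaves $x$ with $V(x)\le\tau''$ are not stopped early. Conditionally on such a leaf, $e^{u_k\xi-u_k^2/2}$ has expectation $\exp\big((t_k-t_0)S(x)-\frac12(t_k-t_0)^2V(x)\big)$. By (2), these leaves therefore contribute at most $(1+o(1))\mathbb EF(\xi)$.

The martingale central limit theorem [8, Chapter 3] states that the row sums of a martingale difference array converge in law to $N(0,1)$ if the conditional variances sum to 1 and the conditional Lindeberg condition holds. Here the increments of the walk are bounded by $1/\sqrt{\tau''}$, and the Gaussian can be split into $M$ increments of equal variance. Thus $\xi\Rightarrow N(0,1)$ along every sequence of trees and intervals.

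The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2}$ for $|\lambda|\le\sqrt{\tau''}$. For large $M$ we have $|u_k|\le2R$, so the functions $F$ are equicontinuous on compact sets and bounded by $e^{2R|y|}$. Consequently, $\mathbb EF(\xi)=\mathbb EF(\zeta)+o(1)$ uniformly, where $\zeta\sim N(0,1)$.

Finally, replace $u_k$ by $(t_k-t_0)\sqrt\tau$. This changes each $u_k$, and hence $\mathbb EF(\zeta)$, by $o(1)$. After the replacement, $\mathbb EF(\zeta)$ equals the integral in the statement. ∎

## B Proof of Proposition 2

Fix $R\ge1$ and $\gamma\in(0,1)$. Until the last step, error terms may depend on these two constants. Choose weights in (1) such that $\rho(z)=\max_iw_i\varphi(z-\theta_i)$ has integral 1 and
$$-\sum_i\log w_i\le M\Psi+1.$$

**Step 1: Cells.** Partition the line into cells $J=[t_J,t_J+h)$ of length $h=R/\sqrt\tau$. We write $i\in J$ for $\theta_i\in J$ and ignore cells without items. Put
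$$m_J=\int\max_{i\in J}w_i\varphi(z-\theta_i)\,dz.$$
Note that $w_i\le m_J$ for $i\in J$.

If $z\notin J$ and $t$ is the endpoint of $J$ nearest to $z$, the integrand is at most $\rho(t)e^{-\tau(z-t)^2/2}$. Hence
$$\sum_Jm_J\le1+\sqrt{2\pi/\tau}\sum_{t\text{ a grid point}}\rho(t).$$
The last sum has average $1/h$ over shifts of the grid. We can therefore fix a grid with
$$1\le\sum_Jm_J\le1+3/R. \tag{3}$$

**Step 2: Reduction to one tree.** Let $b=\lceil L^{1/4}\rceil$, and execute only the calls of QuickSort on more than $b$ items. This produces a pivot tree $T$, labeled by the log-skills of the pivots, with at most $M+1$ leaves. Let $s_u$ be the number of items that reach the node $u$. Each leaf $x$ holds a possibly empty bucket $B_x$ of at most $b$ items.

Let $x_i$ be the node where item $i$ stops. This is an internal node if $i$ is a pivot, and a leaf otherwise. Then
$$\mathbb P_{QS}(\mathbf r)=\sum_T\ \prod_{u\text{ internal}}s_u^{-1}\ \prod_iQ_{\theta_i}(x_i)\prod_{x\text{ leaf}}\mathbb P^{B_x}_{QS}(\mathbf r|_{B_x}), \tag{4}$$
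where the sum is over the truncated runs compatible with $\mathbf r$, and $\mathbb P^B_{QS}$ denotes QuickSort on the set $B$.

Such a run is determined by the positions of its pivots in $\mathbf r$ and by the shape of its tree. There are at most $\binom Mk4^k$ runs with $k$ pivots, so
$$\sum_T\prod_{u\text{ internal}}s_u^{-1/2}\le(1+4/\sqrt b)^M=e^{o(M)}. \tag{5}$$

For every node $x$, let $n_{x,J}=\#\{i\in J:x_i=x\}$. Rounding each log-skill down to the left endpoint of its cell changes the log-probability of any comparison outcome by at most $h$. After rounding, the items of a cell are exchangeable. Sorting $B_x$ takes at most $b|B_x|$ comparisons, so
$$\mathbb P_{QS}^{B_x}(\mathbf r|_{B_x})\le\frac{e^{hb|B_x|}}{\prod_Jn_{x,J}!}. \tag{6}$$
The numerators multiply to $e^{o(M)}$, because $hb=o(1)$.

Define weights on pairs of a node and a cell by
$$\omega(x,J)=\begin{cases}\max_{i\in J}w_iQ_{\theta_i}(x)&\text{if $x$ is a leaf},\\ s_x^{-1/2}w_iQ_{\theta_i}(x)&\text{if $x$ is internal with pivot $i\in J$},\\0&\text{otherwise.}\end{cases}$$
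By (4)–(6), there is a single run $T$ for which
$$M!\,\mathbb P_{QS}(\mathbf r)\le e^{M\Psi+o(M)}\,M!\prod_{x,J}\frac{\omega(x,J)^{n_{x,J}}}{n_{x,J}!}.$$
Fix this run and put $\pi(x,J)=n_{x,J}/M$. The multinomial probability $M!\prod\pi(x,J)^{n_{x,J}}/n_{x,J}!$ is at most 1. Therefore
$$\frac1M\log\big(M!\,\mathbb P_{QS}(\mathbf r)\big)\le\Psi-\sum_{x,J}\pi(x,J)\log\frac{\pi(x,J)}{\omega(x,J)}+o(1). \tag{7}$$

**Step 3: The pivots have negligible weight.** Fix $J$. For a leaf $x$, let $f(x)$ be the sum of $s_u^{-1/2}$ over the ancestors $u$ of $x$ whose pivot lies in $J$. Since $Q_t(u)$ is the sum of $Q_t(x)$ over the leaves below $u$,
$$\sum_{u\text{ internal}}\omega(u,J)\le m_J\sum_{x\text{ leaf}}f(x)\sup_{t\in J}Q_t(x).$$

Call the child with fewer items the smaller child, breaking ties arbitrarily. At a node with pivot in $J$, a walk with parameter $t\in J$ moves to the smaller child with probability at least $\sigma(-h)\ge1/4$. Such a move at least halves $s_u$.

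The number of these nodes visited with $2^kb<s_u\le2^{k+1}b$ is thus dominated by a geometric variable of success probability $1/4$, whose second moment is below 36. Minkowski's inequality gives
$$\sqrt{\mathbb E_tf^2}\le\sum_{k\ge0}6(2^kb)^{-1/2}=o(1).$$
By Lemma 8(b,c),
$$\sum_{u\text{ internal}}\omega(u,J)=o(1)\,m_J. \tag{8}$$

**Step 4: The top of the tree.** Cut $T$ at the first node with $s_u\le\gamma M$ on each path, and denote the leaves of this top tree by $y$. This is possible because $b\le\gamma M$ for large $M$.

Within the top tree, a walk moves to a smaller child at most $1+\log_2(1/\gamma)$ times. At $u$, it does so with probability at least $\sigma'(t-a_u)$. Hence the top tree has $\mathbb E_tV_t\le1+\log_2(1/\gamma)$, and Lemma 8(b) with $f=1$ gives
$$\sum_y\sup_{t\in J}Q_t(y)\le1+o(1). \tag{9}$$
Lemma 9, applied to the subtree rooted at $y$, gives
$$\sum_{x\text{ leaf below }y}\omega(x,J)\le(1+o(1))\,m_J\sup_{t\in J}Q_t(y). \tag{10}$$

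Map each leaf of $T$ to the node $y$ on its path, and map all internal nodes of $T$ to a symbol $*$. Let $\bar\pi$ and $\bar\omega$ be the images of $\pi$ and $\omega$. Define a probability distribution by
$$\nu(y,J)=\frac{m_JQ_{t_J}(y)}{\sum_{J'}m_{J'}},\qquad\nu(*,J)=0.$$
By (8)–(10), $\bar\omega$ is bounded above by the sum of $(\sum_Jm_J)\nu$ and a nonnegative measure of mass $o(1)$. By (3), this majorant has mass at most $1+3/R+o(1)$, and its normalization is within $o(1)$ of $\nu$ in $\ell^1$.

Put $d=\|\bar\pi-\nu\|_1$. The log-sum inequality and Pinsker's inequality now turn (7) into
$$\frac1M\log\big(M!\,\mathbb P_{QS}(\mathbf r)\big)\le\Psi+\frac3R-\frac{d^2}2+o(1). \tag{11}$$

**Step 5: The discrepancy.** Given an admissible test function $g$, define
$$G\big((y,J),(y',J')\big)=g(t_J,t_{J'})\big(\mathbb I\{y\text{ is left of }y'\}-\sigma(t_J-t_{J'})\big)$$
when $y\ne y'$ and neither is $*$. Set $G=0$ otherwise. By Lemma 8(a), $G$ has mean zero under $\nu\otimes\nu$. Since $|G|\le1$, its mean under $\bar\pi\otimes\bar\pi$ is at most $2d$ in absolute value.

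Among the $M^2$ ordered pairs of items, a fraction at most $2d$ contains a pivot, because $\nu$ gives no mass to $*$. A fraction at most $\gamma$ lies below a common $y$. For every other pair, the summand in the definition of $\operatorname{disc}(\mathbf r)$ differs from $G$ by $O(h)$. Thus
$$\operatorname{disc}(\mathbf r)\le4d+\gamma+o(1).$$
As $\operatorname{disc}(\mathbf r)\le1$, it follows that $d^2/2\ge\operatorname{disc}(\mathbf r)^2/32-\gamma/16-o(1)$.

Insert this into (11). All errors are uniform in the skills and in $\mathbf r$. Letting $M\to\infty$, and then $R\to\infty$ and $\gamma\to0$, proves the proposition. ∎

## C Proof of Proposition 3

**Step 1: A tree of available pivots.** Partition the line into intervals of length $L^{-2}$. Call an interval *rich* if it contains the log-skills of at least $M/L^3$ items. Let $\Lambda=(\log L)/100$. Call item $i$ *good* if $|\theta_i|\le\Lambda$ and $\theta_i$ lies in a rich interval. By (V), the fraction $\beta$ of other items satisfies
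$$\beta\le K/\Lambda^2+(2\Lambda L^2+2)/L^3=O\big((\log L)^{-2}\big).$$

Take a complete binary tree of depth $D=\lfloor L-3\log_2L\rfloor$. It has $N=2^D\le M/L^3$ leaves. Write $D=D_1+D_2$ with $D_1=\lceil L^{0.9}\rceil$.

Label the first $D_1$ levels with the log-skill $a_0$ of some good item. For a node $y$ at depth $D_1$, let $f_y$ be the fraction of left moves on its path. Let $a(y)$ be a good item's log-skill that minimizes $|\sigma(a(y)-a_0)-f_y|$. Label every internal node of the subtree rooted at $y$ with $a(y)$.

On $[-2\Lambda,2\Lambda]$ we have $\sigma'\ge L^{-0.02}/4$. For the log-skill $t$ of a good item, this implies
$$|a(y)-t|\le8L^{0.02}\,|f_y-\sigma(t-a_0)|.$$
With $\eta=L^{-0.4}$, Chebyshev's inequality yields
$$\sum_{y:\,|a(y)-t|>\eta}Q_t(y)\le16L^{-0.06}. \tag{12}$$

**Step 2: The tree attains the Gaussian bound.** We claim that, uniformly over positive weights,
$$\sum_{x\text{ leaf}}\max_{i\text{ good}}w_iQ_{\theta_i}(x)\ge(1-o(1))\int\rho(z)\,dz,\qquad\rho(z)=\max_{i\text{ good}}w_i\varphi(z-\theta_i). \tag{13}$$

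Let $i(z)$ be the least index attaining $\rho(z)$. If $|z-\theta_{i(z)}|>\eta$, then
$$\rho(z)\le e^{-\tau\eta^2/2}\big(\rho(z-\eta)+\rho(z+\eta)\big).$$
Since $\tau\eta^2\to\infty$, these $z$ account for an $o(1)$ fraction of the integral.

Group the leaves below $y$ by the number of left moves in the last $D_2$ steps. All leaves of a group have the same value of $Q_t$, for every $t$. The function
$$k_y(z)=\big\lfloor D_2/2+D_2(z-a(y))/4\big\rfloor$$
takes each integer value on an interval of length $4/D_2$. The left side of (13) therefore equals
$$\sum_y\int\max_{i\text{ good}}\Big[w_iQ_{\theta_i}(y)\,\frac{D_2}4\operatorname{Bin}\big(k_y(z);D_2,\sigma(\theta_i-a(y))\big)\Big]dz, \tag{14}$$
where $\operatorname{Bin}$ is the binomial probability mass function.

The de Moivre-Laplace estimate [6, Chapter VII] states that
$$\operatorname{Bin}(k;n,p)=\frac{1+o(1)}{\sqrt{2\pi np(1-p)}}\exp\Big(-\frac{(k-np)^2}{2np(1-p)}\Big),$$
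uniformly for $p\in[1/4,3/4]$ and $|k-np|=O(n^{0.6})$.

Suppose $|t-a(y)|\le\eta$ and $|z-t|\le\eta$. Then $p=\sigma(t-a(y))=\frac12+\frac14(t-a(y))+O(\eta^3)$, so
$$k_y(z)-D_2p=D_2(z-t)/4+O(1),\qquad p(1-p)=\tfrac14-O(\eta^2).$$
Since $D_2\le4\tau$ and $D_2\sim4\tau$, the estimate gives
$$\frac{D_2}4\operatorname{Bin}(k_y(z);D_2,p)=(1+o(1))\sqrt{\frac{D_2}{8\pi}}\,e^{-D_2(z-t)^2/8}\ge(1-o(1))\,\varphi(z-t).$$
In (14), choose $i=i(z)$, and keep only those $z$ and $y$ for which $z$ and $a(y)$ are within $\eta$ of $\theta_{i(z)}$. Together with (12), this proves (13).

**Step 3: Assigning items to leaves.** Choose leaves $x_1,\dots,x_M$ that maximize
$$W=\frac{\prod_iQ_{\theta_i}(x_i)}{\prod_xn_x!},\qquad n_x=\#\{i:x_i=x\}.$$
Moving a single item cannot increase $W$. Hence, for all $i$ and $x$,
$$\frac{Q_{\theta_i}(x)}{n_x+1}\le\frac{Q_{\theta_i}(x_i)}{n_{x_i}}.$$
Define
$$w_i=\frac{n_{x_i}}{(M+N)\,Q_{\theta_i}(x_i)}.$$
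Then $\sum_x\max_iw_iQ_{\theta_i}(x)\le\sum_x(n_x+1)/(M+N)=1$. In particular, every $w_i\le1$, and (13) gives $\int\max_{i\text{ good}}w_i\varphi(z-\theta_i)\,dz\le1+o(1)$.

In (1), use these weights for the good items, and the weights $1/(L(1+\theta_i^2))$ for the others. We have $1+z^2\le2(1+\theta_i^2)(1+(z-\theta_i)^2)$, and $(1+y^2)\varphi(y)\le\varphi(0)$ once $\tau\ge2$. The other items therefore add at most $2\pi\varphi(0)/L=o(1)$ to the integral.

By $\log(1+t^2)\le|t|$ and Cauchy-Schwarz, they contribute at most $\beta\log L+\sqrt{\beta K}=o(1)$ to the second term of (1). Since all $w_i\le1$, we obtain
$$M\Psi\le-\sum_{i=1}^M\log w_i+o(M).$$
The standard bound $M!/\prod_xn_x!\ge(M+1)^{-N}\prod_{x:\,n_x>0}(M/n_x)^{n_x}$ [3, Theorem 11.1.3] gives
$$-\sum_i\log w_i\le\log(M!\,W)+N+N\log(M+1).$$
Thus $\log(M!\,W)\ge M\Psi-o(M)$.

**Step 4: Realization as a run of QuickSort.** For each internal node, select as its pivot an item from the rich interval containing its label. The pivots can be chosen distinct, because there are fewer than $M/L^3$ internal nodes. Route each pivot to its node and every other item $i$ to the leaf $x_i$. This specifies the first $D$ levels of a run. Complete it with a most probable ordering of each leaf bucket.

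The probability of this event is a product of four kinds of factors:

- The choices of pivots contribute at least $M^{-N}$.
- There are at most $ND$ comparisons between pivots. Each has probability at least $\sigma(-2\Lambda-1)\ge1/L$.
- Every pivot is within $L^{-2}$ of its label, so the route of any other item $i$ has probability at least $e^{-1/L}Q_{\theta_i}(x_i)$.
- The bucket at $x$ has at most $n_x$ items, so its chosen ordering has probability at least $1/n_x!$.

The event determines the output. Inserting the missing factors $Q_{\theta_i}(x_i)\le1$ for the pivots, we obtain
$$P^*\ge M^{-N}L^{-ND}e^{-M/L}\,W=e^{-o(M)}W.$$
Step 3 completes the proof. ∎

## D Proof of Proposition 6

The probability of $\mathbf r^*$ is a polynomial with nonnegative coefficients in the values $p_{i,j}$, $i<j$. Lowering all of them to $1/2$ makes the output uniform. This proves the lower bound.

For the upper bound, let $\Delta=2\log(3/2)$. For a set $B$ of items, put $U(B)=|B|!\,\mathbb P^B_{QS}(\mathbf r^*|_B)$. We first show by induction that
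$$U(B)\le3^{nd}$$
whenever $|B|=n$ and the log-skills in $B$ have range $d\Delta$ with $d\le1$. This is clear for $n\le1$.

Every comparison within $B$ has $2p_{i,j}\le e^{d\Delta/2}=(3/2)^d$. In a run with sorted output, the ranges of the two sides of the first pivot add up to at most $d\Delta$. Sum over the position of this pivot, and let $k$ be binomial with parameters $n-1$ and $1/2$. The induction hypothesis and Jensen's inequality give
$$U(B)\le(3/2)^{(n-1)d}\;\mathbb E\,3^{d\max\{k,\,n-1-k\}}\le(3/2)^{(n-1)d}\,(2\cdot2^{n-1})^d\le3^{nd}.$$

Now split the items into blocks $B_\ell=\{i:\ell\Delta\le\theta_i<(\ell+1)\Delta\}$, $\ell\in\mathbb Z$. Raising $p_{i,j}$ to 1 for $i<j$ in different blocks can only increase the probability of $\mathbf r^*$.

After this change, a pivot never separates two items of another block. Realizing the pivot choices by independent random priorities shows that the blocks are sorted by independent runs of QuickSort. Hence
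$$M!\,\mathbb P_{QS}(\mathbf r^*)\le\frac{M!}{\prod_\ell|B_\ell|!}\prod_\ell U(B_\ell)\le e^{MH}3^M,$$
where $H$ is the entropy of the frequencies $|B_\ell|/M$. Comparison with the distribution $2^{-|\ell|}/3$ on $\mathbb Z$ gives $H\le\log3+(1+\sqrt K/\Delta)\log2$. ∎

## E Proof of Corollary 7

Put $t_i=\theta_i-\theta_M=\log\frac{c+M}{c+i}$. Then $0\le t_i\le\log(M/i)$, so (V) holds with $K=\int_0^1\log^2x\,dx=2$. Moreover, $\frac1M\sum_it_i\to1$.

*Part 1.* Here $N_\alpha\le\sum_i(c+i)(e^\alpha-1)=O(\alpha M^2)$, and
$$\binom M2^{-1}\sum_{i<j}p_{j,i}=\binom M2^{-1}\sum_{i<j}\frac{c+i}{2c+i+j}\longrightarrow2\int_0^1\!\!\int_0^y\frac x{x+y}\,dx\,dy=1-\log2.$$
Apply Corollary 5 and let $\alpha\to0$.

*Part 2.* Let $\lambda=\sigma^{-1}(1/2+\epsilon)$ and $g(t,t')=\min\{1,(t'-t-\lambda)_+\}$. If $g(\theta_j,\theta_i)>0$, then $p_{i,j}>1/2+\epsilon$. There are $\Omega(M^2)$ pairs with $\theta_i-\theta_j\in[\lambda+1,\lambda+2]$, so $\sum_{i<j}g(\theta_j,\theta_i)p_{j,i}=\Omega(M^2)$. By Theorem 4, the same holds with $p_{j,i}$ replaced by $\mathbb I\{j\succ_{\mathbf r}i\}$ for any mode $\mathbf r$.

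*Part 3.* Since (1) is invariant under translation, we may use $t_i$ in place of $\theta_i$. With $w_i=e^{-t_i}$, the integrand in (1) is at most $\varphi(z)$ for $z<0$, and at most $e^{-z}\varphi(0)e^{1/(2\tau)}$ for $z\ge0$. As $\varphi(0)\to\infty$, this gives $\Psi\le\log\varphi(0)+1+o(1)$.

Conversely, let $\ell_i=\log(1+1/(c+i))$, so that $1/(c+i+1)\le\ell_i\le1/i$. The intervals $(t_i-\ell_i,t_i]$ are disjoint. For any weights, the integral in (1) is therefore at least $\sum_iw_i\ell_i\varphi(\ell_i)$. The inequality of arithmetic and geometric means yields
$$\Psi\ge\frac1M\sum_i\log\big(M\ell_i\varphi(\ell_i)\big)=\log\varphi(0)+1-o(1).$$
Since $\varphi(0)=\sqrt{\log_2M/(8\pi)}$, Theorem 4 gives the formula for $P^*$. Proposition 6 then gives the ratio. ∎
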